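# The cost of an unknown design for locally private pointwise treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recently solved model with rough nuisance regressions, a trusted curator can estimate a pointwise treatment effect with no loss from an unknown covariate density. We ask whether this remains true when each record is privatized by its owner.

Treatments and outcomes are binary, overlap is fixed, and the covariate density on $[0,1]^d$ is bounded above and below. The propensity and control regression have Hölder order $s\le1$, the contrast has order $\gamma\le1$, and the unknown density has order $b\in[0,1]$. For sequentially interactive $\epsilon$-local privacy with $\epsilon\le1$, we determine minimax absolute error and honest interval length for all these parameters, up to powers of $\log(n\epsilon^2)$.

An unknown design costs a power of $n\epsilon^2$ exactly when $s<d\gamma/(2\gamma+2d)$ and $b$ lies below an explicit threshold. For $d=\gamma=1$ and $s=1/10$, the rate is $(n\epsilon^2)^{-3/22}$ for an unknown measurable density and $(n\epsilon^2)^{-1/7}$ for a known one. The loss disappears exactly at $b=2/55$.

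## 1 Introduction

The source paper [S] treats a scalar covariate, nuisance regressions of Hölder order $1/10$, and a Lipschitz contrast. Under central privacy it obtains the rate
$$\min\{1,\max\{n^{-1/4},(n^2\epsilon)^{-1/7},(n\epsilon)^{-1/2}\}\}.$$
Its estimator compares records in the same small cell and works for every measurable density between $1/2$ and $3/2$. Its lower bounds use the uniform density. Ignorance of the design is therefore free.

Is this a property of the estimand, or does it depend on a curator who can place two records side by side? We answer by finding the locally private minimax exponent as a function of design smoothness. Write $N=n\epsilon^2$. In the model of [S], with a density of Hölder order $b$, the rate is $N^{-\rho}$ up to logarithms, where
$$\rho=\frac{6}{44-55b}\quad\Big(0\le b\le\frac2{55}\Big),\qquad \rho=\frac17\quad\Big(b\ge\frac2{55}\Big).$$
A known density gives exponent $1/7$ however rough it is. Theorem 2 covers every dimension and all $s,\gamma\in(0,1]$, with a common order $s$ for the two nuisances.

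The obstruction is as follows. Confounding can imitate a treatment effect through correlated fine-scale fluctuations of the propensity and the outcome regression. Local messages measure these functions only after multiplication by the density. Each nuisance can also have larger fluctuations at an intermediate scale that is too fine to learn. Multiplied by unknown ripples in the density, those fluctuations act as fine-scale noise and dilute the correlation that must be detected. Our converse shows that sequential interaction cannot cancel this noise.

The attaining protocol replaces within-cell pairs by an instrument built from noisy histograms. It controls the instrument's noise by regression adjustment or by repeated private rebalancing, depending on the parameters.

Sections 2 and 3 give related work and the model. Sections 4 and 5 present the protocol and the matching rates, and Section 6 discusses limitations. Proofs are in the appendices.

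## 2 Related work

Kennedy et al. [2024] established nonprivate pointwise rates under conditions on design estimation. Hou and Li [2026] compare rough and uniform designs. Their two exponents coincide when both nuisance orders are at most one. Aronow and Lopatto [2026] likewise obtain the usual pair rate for variance estimation under rough design at orders up to one. The loss proved here thus occurs where an unknown design does not change the nonprivate exponent.

Duchi et al. [2018] developed minimax theory for local privacy. The closest local result is that of Butucea et al. [2023] on interactive estimation of $\int f^2$. We use their device of handing a first-round density estimate to later users. Kormos and van der Vaart [2026] study doubly robust inference under a fixed local mechanism. Issartel [2026] gives noninteractive lower bounds for additive functionals. These works do not determine how a local rate depends on an unknown design.

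Several ingredients of the converse are borrowed.

- From [S] we take frames whose squares sum to one, and the containment argument for intervals.
- Lemma 5 adapts the rejection-sampling simulation of Kasiviswanathan et al. [2011].
- The inverse-square cost of detecting a weak correlation is the Gap-Hamming phenomenon [Chakrabarti and Regev, 2012; Hadar et al., 2019]. Comparing opposite correlations through their midpoint also goes back to Chakrabarti and Regev.

In those correlation problems the diluting noise is independent across coordinates by assumption. Here Hölder smoothness forbids such noise, and the main work is to generate a substitute from the design (Lemma 9).

## 3 Observation model and decision criteria

### 3.1 The statistical class

The records $O_i=(X_i,A_i,Y_i)\in[0,1]^d\times\{0,1\}^2$, $i\le n$, are independent with law $P$. Let $f$ be the density of $X$, and put
$$e(x)=P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E[Y\mid X=x,A=a],\qquad \tau=\mu_1-\mu_0.$$
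The target is $\theta=\tau(x_0)$, where $x_0$ is the center of the cube. Consistency and conditional exchangeability give it a causal meaning without restricting $P$.

**Definition 1 (Model).** For $s,\gamma\in(0,1]$ and $b\in[0,1]$, the class $\mathcal P(s,\gamma,b)$ requires $1/2\le f\le3/2$ and $1/4\le e\le3/4$. It also requires Hölder constant 3, in the maximum norm, at order $s$ for $e$ and $\mu_0$, at order $\gamma$ for $\tau$, and at order $b$ for $f$.

The last condition is vacuous at $b=0$. The class of [S] is $\mathcal P(1/10,1,0)$ with $d=1$.

### 3.2 Local protocols and decision criteria

**Definition 2 (Sequential local privacy).** User $i$ releases one message in a standard Borel space. Its kernel $Q_i(\cdot\mid O_i)$ may depend on earlier messages and a public seed. For every history it satisfies $Q_i(\cdot\mid o)\le \exp(\epsilon)Q_i(\cdot\mid o')$ for all $o,o'$.

Let $R_{n,\epsilon}$ be the minimax expected absolute error for $\theta$ over $\mathcal P(s,\gamma,b)$, the infimum running over these protocols and all estimators. Let $H_{n,\epsilon}$ be the corresponding minimax expected length of intervals with uniform 90% coverage.

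Throughout, $0<\epsilon\le1$, $N=n\epsilon^2$ is large, and $\ell=\log N$. Constants $c,C$ depend on $(d,s,\gamma,b)$. We write $x\lesssim y$ for $x\le Cy$ and $x\lesssim_\ell y$ for $x\le C\ell^Cy$. *Polynomially small* means $O(N^{-c})$.

### 3.3 The benchmark exponent

Put
$$s_0=\frac{d\gamma}{2\gamma+2d},\qquad \kappa=1+\frac d\gamma+\frac d{2s},\qquad \kappa_b=\kappa+1-\frac bs .$$
For $b\le s\le s_0$, define
$$\rho_{\rm reg}=\frac{d+2s}{(d+s)\kappa_b},\qquad \rho_{\rm bal}=\frac{d+2s}{d\kappa_b+d+2b},\qquad
\rho=\min\Big\{\frac1\kappa,\ \max\{\rho_{\rm reg},\rho_{\rm bal}\}\Big\}.\tag{1}$$
For other parameters, define $\rho$ by first replacing $s$ with $\min\{s,s_0\}$ and then $b$ with $\min\{b,s\}$. These replacements only enlarge the class.

## 4 A local release based on a pair instrument

Assume $b\le s\le s_0$, and set $t=N^{-\rho}$ and $h=t^{1/\gamma}$. The *window* is the cube of side $h$ centered at $x_0$. Its level-$l$ dyadic cells have side $w_l=2^{-l}h$. Let $\Pi_l$ average over these cells, and put $\Delta_l=\Pi_l-\Pi_{l-1}$ with $\Delta_0=\Pi_0$.

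Choose $J$ with $\delta:=w_J\asymp t^{1/(2s)}$, and define
$$w_{\rm reg}=N^{-1/(2s+2d)},\qquad w_{\rm bal}=(N\delta^{d+2b})^{-1/d},\qquad w_*=\min\{w_{\rm reg},w_{\rm bal}\}.\tag{2}$$
Choose $J_1$ with $w:=w_{J_1}\in[\ell^5w_*,2\ell^5w_*)$.

For a record function $g$, write $p[g](x)=f(x)\mathbb E[g(O)\mid X=x]$. Put $p_a=p[1\{A=a\}]$. Split the users into $4J+8$ groups of equal size, discarding any remainder.

**Definition 3 (Private histogram).** Let $g$ be public, with $B=\sup|g|$. Each user in a fresh group releases the vector $(g(O)1\{X\in\mathcal C\})_{\mathcal C}$ over level-$l$ cells, adding independent Laplace noise of scale $2B/\epsilon$ to each coordinate. The function $\hat p_l[g]$ equals $w_l^{-d}$ times the average released coordinate on each cell, and zero outside the window.

**Algorithm 1.**

1. Form $\hat p_a=\sum_{l=0}^J\Delta_l\hat p_l[1\{A=a\}]$ and the instrument
$$\phi(O)=A\,\hat p_0(X)-(1-A)\,\hat p_1(X).$$
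2. *Regression branch, if $w_{\rm reg}\le w_{\rm bal}$.* Set $\phi^*=\phi$ and
$$\hat\mu=\operatorname{clip}_{[0,1]}\big(\hat p_{J_1}[(1-A)Y]\,/\,\hat p_{J_1}[1-A]\big).$$
3. *Balancing branch, otherwise.* Form $\hat f_l=\operatorname{clip}_{[1/2,3/2]}\hat p_l[1]$ for $l\le J_1$. Start from $\phi_{J_1+1}=\phi$, and for $l=J_1,\dots,0$ set
$$\phi_l=\phi_{l+1}-\hat p_l[\phi_{l+1}](X)/\hat f_l(X).$$
Take $\phi^*=\phi_0$ and $\hat\mu=0$.
4. Two fresh groups release $\phi^*(O)(Y-\hat\mu(X))$ and $\phi^*(O)A$, respectively, with Laplace noise of scale $2\sup|\phi^*|/\epsilon$. With group averages $S_N$ and $S_D$, output $\hat\theta=\operatorname{clip}_{[-1,1]}(S_N/S_D)$.

Ratios with zero denominator are set to zero. The regression branch needs two rounds and the balancing branch needs $O(\ell)$.

**Theorem 1 (Uniform upper bound).** Algorithm 1 satisfies Definition 2, and
$$\sup_{P\in\mathcal P(s,\gamma,b)}\mathbb E|\hat\theta-\theta|\lesssim_\ell N^{-\rho}.$$

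## 5 Optimal estimation and honest confidence intervals

**Theorem 2 (Matched local frontier).** Fix $d\ge1$, $s,\gamma\in(0,1]$ and $b\in[0,1]$. There are $C,N_0$ such that, whenever $0<\epsilon\le1$ and $N=n\epsilon^2\ge N_0$,
$$(\log N)^{-C}N^{-\rho}\ \le\ R_{n,\epsilon},\,H_{n,\epsilon}\ \le\ (\log N)^{C}N^{-\rho}.$$
If the protocol is told $f$, the same bounds hold in the worst case over $f$, with $\rho$ replaced by
$$\rho_{\rm known}=\min\{1/\kappa,\ \gamma/(2\gamma+2d)\}.$$

**Proposition 1 (When the design matters).** We have $\rho<\rho_{\rm known}$ if and only if $s<s_0$ and $b<b_*$, where
$$b_*=s\,\min\Big\{\frac{d/2-sd/\gamma}{d+s},\ \frac{d-2s-2sd/\gamma}{d-2s}\Big\}.$$
For $s<s_0$, this threshold lies in $(0,s/2)$. At $b=0$ the exponent has three regimes:

| Nuisance order | Exponent $\rho$ | Limiting step |
|---|---|---|
| $s\le d\gamma/(4\gamma+2d)$ | $\dfrac{d+2s}{(d+s)(\kappa+1)}$ | regression adjustment |
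| $d\gamma/(4\gamma+2d)\le s\le s_0$ | $\dfrac{d+2s}{d(\kappa+2)}$ | balancing |
| $s\ge s_0$ | $\dfrac{\gamma}{2\gamma+2d}$ | localization |

The model of [S] has $\kappa=7$ and lies in the first row. This gives $\rho=3/22$ and $b_*=2/55$.

## 6 Discussion and limitations

The population cancellation behind [S] survives local privacy: the bias in Lemma 3 does not depend on design smoothness. What changes is the variance of measuring the pair moments. The two scales in (2) mark where this variance can be removed. Above $w_{\rm reg}$ one can learn the regression itself. Above $w_{\rm bal}$ one can learn how the instrument's noise correlates with the density. Theorem 2 shows that the better of these two remedies gives the optimal exponent.

### 6.1 Limitations and future work

The logarithmic factors are not matched, and the tuning uses $(s,\gamma,b)$. Unequal nuisance orders and orders above one are not treated. The converse allows arbitrary sequential interaction, but does not cover protocols that return to the same user.

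# Appendices

## A Upper-bound ingredients

Here $b\le s\le s_0$, so $2s<\gamma$ and $2s<d$. Norms and inner products are taken over the window, and $P[g]=\int g\,dP$.

**Lemma 1 (Scales).** If $h^\gamma\asymp\delta^{2s}\asymp t$, then
$$Nh^d\delta^dt\asymp Nt^\kappa,\qquad
\frac{Nh^d\delta^dt^2}{w_*^{2s}\delta^{2b}}\asymp\max\big\{(N^{\rho_{\rm reg}}t)^{\kappa_b},\ (N^{\rho_{\rm bal}}t)^{\kappa_b+1+2b/d}\big\}.\tag{3}$$
For $t=N^{-\rho}$, both quantities are $\gtrsim1$. In that case also $\delta\lesssim N^{-1/(2d)}\lesssim w_*$ and $c\ell\le J_1\le J\le C\ell$.

*Proof.* Substituting (2) gives (3), and (1) makes both quantities $\gtrsim1$.

The condition $s\le s_0$ is equivalent to $s\kappa\le d$. Hence $1/\kappa\ge s/d$ and $\rho_{\rm bal}\ge(d+2s)/(d\kappa+2d)\ge s/d$. Thus $N\delta^{2d}\lesssim1$, which gives the comparisons with $N^{-1/(2d)}$.

Finally, $\rho\le1/\kappa\le\gamma/(2\gamma+2d)$ gives $h\ge N^{-1/(2\gamma+2d)}$. So $w_{\rm reg}/h$ is polynomially small. ∎

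**Lemma 2 (Histogram error).** Given earlier messages, $\mathcal E=\hat p_l[g]-\Pi_lp[g]$ is centered, and for every bounded $v$,
$$\mathbb E\langle\mathcal E,v\rangle^2\lesssim_\ell B^2N^{-1}2^{ld}\|v\|_\infty^2 .$$
Moreover $\|\mathcal E\|_\infty\le B\ell^3N^{-1/2}w_l^{-d}$, both in $L^2$ and with probability at least $1-\exp(-c\ell^2)$.

*Proof.* The inner product averages $n'\gtrsim n/\ell$ independent terms, each of variance $\lesssim B^2\epsilon^{-2}2^{ld}\|v\|_\infty^2$. Each centered coordinate average has subexponential norm $\lesssim B/(\epsilon\sqrt{n'})$. A union bound over the $2^{ld}\le N^C$ cells gives the second claim. ∎

In particular $\mathbb E\sup|\phi|^2\lesssim_\ell N^{-1}\delta^{-2d}$. By Lemma 1,
$$N^{-1}\cdot N^{-1}\delta^{-2d}\lesssim t^2h^{2d}.\tag{4}$$

**Lemma 3 (Pair cancellation).** Let $m$ be deterministic and constant on level-$J_1$ cells, with $|m|\lesssim1$.

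(i) $P[\phi\,(A-m)]$ has mean at least $h^d/64$ and variance $\lesssim_\ell th^{2d}$.

(ii) If $\|\mu_0-m\|_\infty\lesssim w^s$, then $\mathbb E\big(P[\phi\,(Y-\theta A-m)]\big)^2\lesssim_\ell t^2h^{2d}$.

*Proof.* For $g_a(x)=\mathbb E[g\mid X=x,A=a]$,
$$P[\phi g]=\langle\hat p_0,p_1g_1\rangle-\langle\hat p_1,p_0g_0\rangle .$$
Since $\mathbb E\hat p_a=\Pi_Jp_a$, the mean is a sum over level-$J$ cells,
$$\sum_{\mathcal C}\delta^d(\Pi_Jp_0)(\Pi_Jp_1)(\bar g_1-\bar g_0),$$
where $\bar g_a$ is the $p_a$-weighted mean of $g_a$ on $\mathcal C$.

In (i), $\bar g_1-\bar g_0=1$ and $p_a\ge1/8$. In (ii), $g_0=\mu_0-m$ and $g_1=g_0+\tau-\theta$, with $|\tau-\theta|\lesssim t$. The two weighted means of $\mu_0$ differ by
$$\frac{\operatorname{Cov}(e(X),\mu_0(X)\mid X\in\mathcal C)}{\operatorname{Var}(A\mid X\in\mathcal C)}=O(\delta^{2s}).$$
So the mean in (ii) is $O(th^d)$.

By Lemma 2, the variance is
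$$\lesssim_\ell N^{-1}\sum_{l\le J}(h/w_l)^d\max_a\|\Delta_l(p_ag_a)\|_\infty^2 .$$
In (i) this is $\lesssim_\ell N^{-1}(h/\delta)^d\lesssim th^{2d}$.

In (ii), $|g_a|\lesssim w^s$. For $l\le J_1$ this gives $\|\Delta_l(p_ag_a)\|_\infty\lesssim w_l^s$. For $l>J_1$, the function $m$ is constant on each parent cell, so the bound is $w^sw_l^b+w_l^s$. Since $2b\le2s<d$, the finest level dominates. By Lemma 1 the variance is
$$\lesssim_\ell N^{-1}(h/\delta)^d(w^{2s}\delta^{2b}+t)\lesssim_\ell t^2h^{2d}.\qquad∎$$

The next lemma shows that balancing acts as a regression adjustment of accuracy $w^s$, although the protocol never computes such a regression.

**Lemma 4 (Balancing).** In the balancing branch, condition on pilots for which $\iota_l=1-\Pi_lf/\hat f_l$ satisfies $|\iota_l|\le1/\ell$ for all $l\le J_1$. Then $\mathbb E\sup|\phi_l|^2\lesssim_\ell N^{-1}\delta^{-2d}$.

For $g\in\{A,Y-\theta A\}$ and $r(x)=\mathbb E[g\mid X=x]$, there is a function $m$, constant on level-$J_1$ cells and determined by $P$ and the pilots, such that
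$$\|r-m\|_\infty\lesssim w^s,\qquad \mathbb E\big(P[\phi_0g]-P[\phi\,(g-m)]\big)^2\lesssim_\ell t^2h^{2d}.$$

*Proof.* Let $\mathcal E_l$ be the error of $\hat p_l[\phi_{l+1}]$. Then
$$\Pi_lp[\phi_l]=\iota_l\,\Pi_lp[\phi_{l+1}]-(1-\iota_l)\mathcal E_l .$$
Put $B_l=\sup|\phi_l|$ and $Q_l=\|\Pi_lp[\phi_l]\|_\infty$. We have
$$B_l\le B_{l+1}+2Q_{l+1}+2\|\mathcal E_l\|_\infty,\qquad Q_l\le Q_{l+1}/2+2\|\mathcal E_l\|_\infty .$$
By Lemmas 1 and 2, the conditional $L^2$ norm of $\|\mathcal E_l\|_\infty$ is at most $B_{l+1}/\ell$. So the $L^2$ norm of $B_l+4Q_l$ grows by at most a factor $1+10/\ell$ in each of $O(\ell)$ steps. This proves the first claim.

Define $m_{-1}=0$, $v_l=\Pi_l\{f(r-m_{l-1})\}/\hat f_l$, and $m_l=m_{l-1}+v_l$. The update gives
$$P[\phi_l(g-m_{l-1})]=P[\phi_{l+1}(g-m_l)]-\langle\mathcal E_l,v_l\rangle .$$
With $m=m_{J_1}$, summation yields
$$P[\phi_0g]=P[\phi\,(g-m)]-\sum_l\langle\mathcal E_l,v_l\rangle .$$

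Let $r_l=\Pi_l(fr)/\Pi_lf$. Then $\|r-r_l\|_\infty\lesssim w_l^s$ and $r_l-m_l=\iota_l(r_l-m_{l-1})$. Induction gives
$$\|r-m_l\|_\infty+\|v_l\|_\infty\lesssim w_l^s+\ell^{-l}.$$
Since $J_1\ge c\ell$, we have $\ell^{-J_1}\le w^s$.

The terms $\langle\mathcal E_l,v_l\rangle$ are martingale differences in decreasing $l$. By Lemma 2 their total variance is
$$\lesssim_\ell(N\delta^d)^{-2}\{h^dw^{2s-d}+1\}.$$
Now use $w^{-d}\le N\delta^{d+2b}$, Lemma 1 and (4). ∎

## B Lower-bound experiments

### B.1 Gaussian queries

In the *Gaussian query experiment*, an analyst adaptively chooses $M=8n$ record functions $r_i$ with $\|r_i\|_\infty\le\nu:=2\epsilon\ell$. The answers are $y_i=P[r_i]+z_i$, with independent standard normal $z_i$. Thus $M\nu^2=32N\ell^2$. The experiment also makes sense for signed measures $P$.

**Lemma 5 (Simulation).** The transcript of any protocol in Definition 2 can be simulated from Gaussian queries with total variation error $o(1)$ as $N\to\infty$, uniformly over protocols and probability laws $P$.

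*Proof.* Let $Q$ be the current user's kernel, and fix a record $o_0$. Choose a jointly measurable density $q(\omega,o)\in[\exp(-\epsilon),\exp(\epsilon)]$ of $Q(\cdot\mid o)$ with respect to $Q(\cdot\mid o_0)$.

An ideal trial draws $\omega\sim Q(\cdot\mid o_0)$ and accepts it with probability $P[q(\omega,\cdot)]/4$. Acceptance has overall probability $1/4$, and an accepted message has the correct law. So $8n$ ideal trials complete the transcript except with probability $O(1/n)$.

To imitate a trial, query $r=\ell\,(q(\omega,\cdot)-1)$. Then $\bar r=P[r]$ satisfies $|\bar r|\le\nu$ and $\bar r\in[-0.64\ell,1.72\ell]$. Let $T$ be clipping to $[-0.8\ell,2\ell]$, shifted so that $\mathbb ET(z)=0$. Accept with probability $(1+T(y)/\ell)/4$, which lies in $[0,1]$ for large $N$.

The function $x\mapsto\mathbb ET(x+z)-x$ vanishes at zero and has derivative $O(\exp(-c\ell^2))$ on the stated range. So the two acceptance probabilities differ by $O(\epsilon\exp(-c\ell^2))$. The ideal one is bounded away from 0 and 1. By the chain rule, the Kullback–Leibler divergence between the two sequences of proposals and decisions is $O(N\exp(-c\ell^2))=o(1)$. ∎

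### B.2 The two priors

Assume $s<s_0$. For a large constant $K$, reset
$$t=N^{-\rho}\ell^{-K},\qquad h=(\ell t)^{1/\gamma},\qquad \delta=(\ell^4t)^{1/(2s)},\qquad I=Nh^d\delta^dt .$$
The powers of $\ell$ hidden in $\lesssim_\ell$ below do not depend on $K$. There are two cases.

In the *plain case*, $\rho=1/\kappa$. Set $\alpha=\sigma=0$. Here $I\lesssim_\ell\ell^{-K}$.

In the *masked case*, $\rho<1/\kappa$, so $b<s$ by Proposition 1. Take $w=w_*$ from (2), and set
$$\alpha=w^s/\ell^2,\qquad \sigma=\delta^b/\ell^3,\qquad \eta=t/(\alpha\sigma)^2 .$$
The computation in (3) gives
$$\eta I\lesssim_\ell\ell^{-K}.\tag{5}$$
Since $1/I$ is polynomially small, so are $\eta$, $t/w^{2s}$ and $\delta/w$. For large $K$, (5) also gives $tI\le\alpha^2\le N^{-s/(s+d)}$. Because $\rho<1/\kappa<2s/(s+d)$, it follows that
$$tI(1+I)\ \text{ is polynomially small.}\tag{6}$$
Statement (6) also holds in the plain case.

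**Fine fields.** Choose $\varphi,\psi,\chi\in C_c^\infty((-1,1)^d)$ with values in $[0,1]$, such that $\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)^2=1$, $\psi(0)=1$, and $\chi=1$ on $[-3/4,3/4]^d$. Put
$$\varphi_j(x)=\varphi(x/\delta-j),\qquad \psi_j(x)=\psi((x-x_0)/h)\,\varphi_j(x),\qquad \mathcal J=\{j:\psi_j\not\equiv0\}.$$
Then $|\mathcal J|\lesssim(h/\delta)^d$.

Given correlations $c_j\in\{0,\pm1/2\}$ and independent standard normals $\lambda_j,\lambda_j''$, let $\lambda_j'=c_j\lambda_j+(1-c_j^2)^{1/2}\lambda_j''$ and
$$S=\sqrt t\sum_j\lambda_j\psi_j,\qquad S'=\sqrt t\sum_j\lambda'_j\psi_j,\qquad \tau=-t\sum_jc_j\psi_j^2 .$$

**Coarse fields (masked case).** Block $k\in\mathbb Z^d$ *owns* $j\in\mathcal J$ if $j\delta\in kw+[-w/2,w/2)^d$. Keep only blocks that own an index. Let $\mathcal J_k^+$ consist of the indices within maximum distance one of an index owned by $k$, and put $\chi_k(x)=\chi(x/w-k)$.

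Then $\chi_k=1$ on the support of $\varphi_j$ for every $j\in\mathcal J_k^+$. Distinct blocks in the same parity class $k\bmod 2$ have bumps with disjoint supports and disjoint sets $\mathcal J_k^+$.

Write $u=2A-1$ and $v=2Y-1$. With further independent standard normals, define
$$W(x,u)=1+\alpha\sum_k\xi_{k,u}\chi_k(x),\qquad m(x)=\alpha\sum_k\zeta_k\chi_k(x).$$

**Design ripples (masked case).** For $j\in\bigcup_k\mathcal J_k^+$, independently draw a uniform phase $\Theta_j$ and a frequency $\omega_j\in\mathbb R^d$ with density proportional to $(1+|\omega|^2)^{-d}$. Put
$$G_j(x)=(1+|\omega_j|^2)^{-1/2}\cos(\omega_j\cdot x/\delta+\Theta_j),\qquad F=1+\sigma\sum_j\varphi_jG_j .$$
In the plain case take $F=W=1$ and $m=0$.

**The law.** Let $\langle r,p\rangle=\frac14\sum_{u,v}\int rp\,dx$, and define
$$p(x,u,v)=F\,W\,(1+uS)\,\{1+v(m+S'+u\tau)\}.\tag{7}$$
Fix a smooth probability density $\vartheta(x)$ on the cube that vanishes near $x_0$. Let $P$ have density $p-\langle1,p-1\rangle\vartheta$ relative to uniform $(x,u,v)$. The two priors take $c_j\equiv1/2$ and $c_j\equiv-1/2$.

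Let $L$ be one plus the largest absolute value of the independent standard normals above. All fixed moments of $L$ are $\lesssim_\ell1$, and $\Pr(L>\ell)=o(1)$.

**Lemma 6 (Membership).** On $\{L\le\ell\}$ and for large $N$, both priors give laws in $\mathcal P(s,\gamma,b)$, with $\theta=\mp t/2$. In the plain case $f\equiv1$.

*Proof.* The fields $S$, $S'$, $W-1$ and $m$ have Hölder-$s$ norms $O(1/\ell)$. The field $F-1$ has Hölder-$b$ norm $O(\ell^{-3})$. The function $\tau=\mp(t/2)\psi((x-x_0)/h)^2$ has Hölder-$\gamma$ norm $O(1/\ell)$. All of these vanish on the support of $\vartheta$.

By (7), the arm means are $(1+m+S'\pm\tau)/2$, so their difference is $\tau$. The propensity is a smooth function of $W(\cdot,\pm1)$ and $S$, equal to $1/2$ when the perturbations vanish. The covariate density is
$$\tfrac12F\sum_uW(1+uS)-\langle1,p-1\rangle\vartheta .$$
Every constraint follows, using $s<\gamma$ and, in the masked case, $b<s$. ∎

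Since $P[r]=\langle r-\langle r,\vartheta\rangle,p\rangle+\langle r,\vartheta\rangle$, we may from now on assume
$$y_i=\langle r_i,p\rangle+z_i,\qquad\|r_i\|_\infty\le2\nu .$$
We also fix the analyst's seed, so that $r_i$ is a function of $y_{<i}$.

## C Comparing the two priors

### C.1 Switching steps and linearization

In the masked case, give the blocks independent uniform labels in $\mathbb Z/3\mathbb Z$. Switch $c_j$ from $1/2$ to $-1/2$ in $3\cdot2^d$ steps, one for each combination of parity and label of the owning block.

Fix a step. Among blocks of its parity, those carrying its label are *active*. Those carrying the next label are *weight blocks*, and the rest are *outcome blocks*. Define:

- $\Lambda$, the pairs $(\lambda_j,\lambda_j')$ owned by active blocks;
- $\Xi$, the $\xi_{k,\pm1}$ of weight blocks and the $\zeta_k$ of outcome blocks;
- $\mathcal R$, all remaining latent variables, including labels and ripples.

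We reveal $\mathcal R$ after the last query. Its law is the same at both ends of the step. In the plain case there is a single step, all indices are active, and $\Xi$ is empty.

Split $S=S_0+S_1$, $S'=S_0'+S_1'$ and $\tau=\tau_0+\tau_1$, where subscript 1 denotes the active terms. Define
$$p_{\rm lin}=FW\big[(1+uS_0)\{1+v(m+S_0'+u\tau_0)\}+uS_1(1+vm)+vS_1'\big].$$
Let $\mathbb L_+,\mathbb L_0,\mathbb L_-$ be the laws of $(\mathcal R,y)$ when the answers use $p_{\rm lin}$ and the active correlations are $1/2$, $0$, $-1/2$.

**Lemma 7 (Linearization).** At either end of a step, replacing $p$ by $p_{\rm lin}$ changes the law of $(\mathcal R,y)$ by $o(1)$ in total variation.

*Proof.* Expansion gives
$$p-p_{\rm lin}=FW\big[uv(S_1S_0'+S_0S_1'+S_1S_1'+\tau_1)+v(S_1\tau_0+S\tau_1)\big].$$
With $D_i=\langle r_i,p-p_{\rm lin}\rangle$, the Kullback–Leibler divergence is at most $\frac12\sum_i\mathbb ED_i^2$, with expectation in the linearized experiment.

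Let $Z=(\lambda_j,\lambda_j'')_{j\in\mathcal J}$. Fix $y_{<i}$ and the other latent variables. Then $D_i$ is a quadratic polynomial in $Z$. Its prior mean is zero, because $\mathbb ES_1S_1'=-\tau_1$. Hence
$$D_i=Z\cdot\mathbf h-\operatorname{div}\mathbf h,\qquad \mathbf h(Z)=(\nabla D_i)(Z/2).$$
Let $\mathbf s=\sum_{i'<i}z_{i'}\nabla_Z\langle r_{i'},p_{\rm lin}\rangle$ be the score of the past answers. Gaussian integration by parts gives
$$\mathbb ED_i^2=\mathbb E[\mathbf h\cdot\nabla D_i]+\mathbb E[D_i\,\mathbf h\cdot\mathbf s],$$
and therefore
$$\mathbb ED_i^2\le2\,\mathbb E\|\mathbf h\|\|\nabla D_i\|+\mathbb E\|\mathbf h\|^2\|\mathbf s\|^2 .$$

Every coordinate of $\mathbf h$ and $\nabla D_i$ is $O(\nu t\delta^dL^2)$. Every coordinate of $\nabla_Z\langle r_{i'},p_{\rm lin}\rangle$ is $O(\nu\sqrt t\,\delta^dL^2)$. Given the latent variables, $\mathbf s$ is a martingale sum, so its conditional second moment is $\lesssim_\ell IL^4$.

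Thus $\sum_i\mathbb ED_i^2\lesssim_\ell tI(1+I)$. Apply (6) and Pinsker's inequality. ∎

### C.2 Opposite correlations

Bumps of one parity have disjoint supports. So, given $\mathcal R$, the function $p_{\rm lin}$ is jointly affine in $(\Lambda,\Xi)$, and
$$y=y^\circ+V\Lambda+U\Xi+z .$$
Row $i$ of $y^\circ$, $V$ and $U$ is determined by $(\mathcal R,y_{<i})$. Put
$$\Sigma=\mathrm{Id}+UU^\top+VV^\top,\qquad \Gamma=\|V^\top\Sigma^{-1}V\|_{\rm op}\le1,\qquad \hat\Lambda=V^\top\Sigma^{-1}(y-y^\circ).$$

**Lemma 8 (Midpoint comparison).** With $\mathbb E_0$ denoting expectation under $\mathbb L_0$,
$$\int\sqrt{d\mathbb L_+\,d\mathbb L_-}\ \ge\ \mathbb E_0\exp(-\Gamma\|\hat\Lambda\|^2),\qquad \mathbb E_0\|\hat\Lambda\|^2\lesssim_\ell I .$$

*Proof.* Fixing $(\mathcal R,y)$ fixes the matrices, so $(\Lambda,\Xi)$ can be integrated out as in a nonadaptive Gaussian model. The conditional densities $q_0$ and $q_\pm$ at $y$ are normal densities with center $y^\circ$ and covariances $\Sigma$ and $\Sigma\pm\frac12V\Omega V^\top$. Here $\Omega$ swaps each $\lambda_j$ with $\lambda_j'$.

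Let $E=\frac12\Sigma^{-1/2}V\Omega V^\top\Sigma^{-1/2}$ and $\tilde y=\Sigma^{-1/2}(y-y^\circ)$. Then $\|E\|_{\rm op}\le1/2$, and
$$\frac{\sqrt{q_+q_-}}{q_0}=\det(\mathrm{Id}-E^2)^{-1/4}\exp\Big\{-\tfrac12\tilde y^\top E^2(\mathrm{Id}-E^2)^{-1}\tilde y\Big\}\ge\exp(-\|E\tilde y\|^2).$$
Also $\|E\tilde y\|^2=\frac14\|\Sigma^{-1/2}V\Omega\hat\Lambda\|^2\le\Gamma\|\hat\Lambda\|^2$. This proves the first claim.

The same Gaussian calculation gives $\mathbb E_0[z\mid\mathcal R,y]=\Sigma^{-1}(y-y^\circ)$. Hence $\hat\Lambda=\mathbb E_0[V^\top z\mid\mathcal R,y]$. Since $V^\top z$ is a martingale sum,
$$\mathbb E_0\|\hat\Lambda\|^2\le\mathbb E_0\|V\|_F^2\lesssim_\ell M\nu^2|\mathcal J|\,t\delta^{2d}\lesssim_\ell I.\qquad∎$$

### C.3 Masking by the design

The trivial bound $\Gamma\le1$ yields the known-design exponent. The next lemma improves it by a power of $N$.

**Lemma 9 (Masking).** In the masked case, $\Gamma\lesssim_\ell\eta+tI$ with $\mathbb L_0$-probability $1-o(1)$.

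*Proof.* For each block $k$ of the current parity, let $\beta_k$ consist of its label and $(G_j)_{j\in\mathcal J_k^+}$. Condition on all the independent standard normals, with $L\le\ell$, and on all other labels and ripples. The $\beta_k$ are independent a priori, and there are at most $N^C$ of them.

Let $U_k$ and $V_k$ be the columns of $U$ and $V$ that belong to block $k$. Set
$$\mathbf X_k=U_kU_k^\top,\qquad \mathbf X_k'=\eta^{-1}V_kV_k^\top .$$
These matrices depend only on $(y,\beta_k)$. Their traces are $\lesssim M\nu^2\alpha^2w^{2d}\lesssim\ell^{-2}$, because $w\le w_{\rm reg}$. In particular, both lie between $0$ and $\mathrm{Id}$.

A bar denotes averaging over the prior of $\beta_k$ with $y$ held fixed.

*Step 1: domination on average.* We show that
$$\sum_k\bar{\mathbf X}'_k\preceq C\sum_k\bar{\mathbf X}_k+C\ell^4\eta^{-1}tI\cdot\mathrm{Id}.\tag{8}$$

For a function $g(x)$, put $\|g\|_*^2=\mathbb E(\int gG_j)^2$. Then $\|g\|_*\le\|g\|_{L^1}$. Averaging over phase and frequency shows that $\|g\|_*$ is a constant multiple of $\delta^d\|g(\delta\,\cdot)\|_{H^{-(d+1)}}$.

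Let $q$ be supported in a cube of side $2\delta$, with the derivatives of $q(\delta\,\cdot)$ up to order $d+1$ bounded by a constant. Duality with $H^{d+1}$ gives
$$\|qg\|_*+\Big|\int qg\Big|\lesssim\|g\|_* .$$
Now suppose that $q$ is supported within the support of $\varphi_j$. Using $\sum_{j'}\varphi_{j'}^2=1$ and the independence of the centered ripples,
$$\mathbb E\Big(\int Fqg\Big)^2=\Big(\sum_{j'}\int(q\varphi_{j'})(\varphi_{j'}g)\Big)^2+\sigma^2\sum_{j'}\|q\varphi_{j'}g\|_*^2\lesssim\sum_{|j'-j|_\infty\le1}\|\varphi_{j'}g\|_*^2.\tag{9}$$

Take a unit vector $\mathbf a\in\mathbb R^M$ and put $r=\sum_i\mathbf a_ir_i$, so that $\|r\|_\infty^2\lesssim N\ell^2$. Define
$$g_{\pm1}(x)=\tfrac14\sum_vr(x,\pm1,v)(1+vm),\qquad g_0(x)=\tfrac14\sum_{u,v}rWv .$$
If $k$ is active, the entries of $V_k^\top\mathbf a$ are
$$\sqrt t\sum_uu\int F\psi_jW(\cdot,u)g_u\qquad\text{and}\qquad\sqrt t\int F\psi_jg_0 .$$
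By (9),
$$\mathbf a^\top\bar{\mathbf X}_k'\mathbf a\lesssim\alpha^2\sigma^2\sum_{i=-1}^1\sum_{j\in\mathcal J_k^+}\|\varphi_jg_i\|_*^2 .$$

The entries of $U_k^\top\mathbf a$ have the form $\alpha\int F\chi_k\tilde g_i$, with $i=\pm1$ for a weight block and $i=0$ for an outcome block. By (7), $\tilde g_i$ does not depend on the ripples, and $|\tilde g_i-g_i|\lesssim\sqrt t\,\ell\|r\|_\infty$. Each label has probability $1/3$. Bounding second moments below by variances over the ripples gives
$$\mathbf a^\top\bar{\mathbf X}_k\mathbf a\ge\tfrac13\alpha^2\sigma^2\sum_{i=-1}^1\sum_{j\in\mathcal J_k^+}\|\varphi_j\tilde g_i\|_*^2 .$$
Finally, $\|\varphi_j(g_i-\tilde g_i)\|_*^2\lesssim tN\ell^4\delta^{2d}$. Summing over blocks proves (8).

*Step 2: the answers reveal little about any one block.* Fix $k$ and the other block variables. Define $p_{\rm ref}$ by making block $k$ active and deleting its ripples. Put $d_i(\beta_k)=\langle r_i,p_{\rm lin}-p_{\rm ref}\rangle$.

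For a fixed query and label, $d_i$ is a sum of $O((w/\delta)^d)$ independent centered terms of size $O(\nu\sigma\delta^d)$, plus a term of size $O(\nu\sqrt t\,\ell w^d)$. Hoeffding's inequality gives $\mathbb E\exp(d_i^2/v_0)\le2$ under the prior, where
$$v_0=C\nu^2(\sigma^2\delta^dw^d+t\ell^2w^{2d}),\qquad Mv_0\lesssim\ell^{-4}.$$
The last bound uses $w\le w_{\rm bal}$ for the first term. For the second it uses $w\le w_{\rm reg}$ and the polynomial smallness of $t/w^{2s}$.

Generate $y$ from $p_{\rm ref}$, independently of $\beta_k$. Call $(y,\beta_k)$ *good* if $\sum_id_i^2\le\ell^{-2}$ and the log-likelihood ratio $\sum_i(d_iz_i-d_i^2/2)$ has absolute value at most $1/3$.

By convexity, $\mathbb E\exp(\sum_id_i^2/(Mv_0))\le2$. So the first condition fails with probability $O(\exp(-c\ell^2))$.

Stop the sequence $d_i$ just before its sum of squares would exceed $\ell^{-2}$. This rule is predictable. The stopped sum $\sum_id_iz_i$ is sub-Gaussian with variance proxy $\ell^{-2}$. Hence the pair is good except with probability $O(\exp(-c\ell^2))$.

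The stopped likelihood ratio has mean one and second moment at most two, and it equals the true ratio on good pairs. Let $\beta_k'$ be an independent prior draw. By Cauchy–Schwarz, under the true law of $(y,\beta_k)$, both $(y,\beta_k)$ and $(y,\beta_k')$ are good except with probability $O(\exp(-c\ell^2))$. On that event their likelihoods differ by a factor of at most two.

Let $\pi$ be the prior of $\beta_k$, and let $\pi_y$ be its posterior given $y$ and the other blocks. On the symmetric event just described, $\pi_y\otimes\pi$ and $\pi\otimes\pi_y$ are within a factor two of each other. So for every $0\le g\le1$,
$$\pi_y(g)\le2\pi(g)+\varepsilon_k,\qquad \pi(g)\le2\pi_y(g)+\varepsilon_k,\qquad \mathbb E\varepsilon_k\lesssim\exp(-c\ell^2),$$
where $\varepsilon_k$ is the conditional probability that the event fails.

Order the blocks, and let a check denote conditional expectation given $(y,\beta_{<k})$. Apply the last display to quadratic forms and average. With probability $1-o(1)$,
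$$\sum_k\check{\mathbf X}_k'\preceq2\sum_k\bar{\mathbf X}_k'+\mathrm{Id},\qquad \sum_k\bar{\mathbf X}_k\preceq2\sum_k\check{\mathbf X}_k+\mathrm{Id}.\tag{10}$$

*Step 3: concentration given the answers.* For a fixed symmetric matrix $\mathbf H$ and a bounded random symmetric matrix $\mathbf X$, Tropp [2012, Corollary 3.3] states that
$$\mathbb E\operatorname{tr}\exp(\mathbf H+\mathbf X)\le\operatorname{tr}\exp(\mathbf H+\log\mathbb E\exp\mathbf X).$$
If $0\preceq\mathbf X\preceq\mathrm{Id}$, then $\log\mathbb E\exp(-\mathbf X)\preceq-\mathbb E\mathbf X/2$ and $\log\mathbb E\exp\mathbf X\preceq2\,\mathbb E\mathbf X$.

Iterating over blocks, conditionally on $y$, gives $\mathbb E\operatorname{tr}\exp\mathbf T\le M$ for both
$$\mathbf T=\sum_k(\check{\mathbf X}_k/2-\mathbf X_k)\qquad\text{and}\qquad\mathbf T=\sum_k(\mathbf X_k'-2\check{\mathbf X}_k').$$
The trace bounds give $|\operatorname{tr}\mathbf T|\le N^C$. Hence $\mathbb E\operatorname{tr}(\exp\mathbf T-\mathrm{Id}-\mathbf T)\le N^C$. The matrix inside this trace is positive semidefinite. Markov's inequality therefore gives $\mathbf T\preceq\ell^2\,\mathrm{Id}$ with probability $1-o(1)$.

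Combining these two bounds with (8) and (10),
$$VV^\top\preceq C\eta\,UU^\top+C\ell^4(\eta+tI)\,\mathrm{Id}\preceq C\ell^4(\eta+tI)\,\Sigma .\qquad∎$$

## D Proofs of the main results

**Proof of Theorem 1.** Each user makes one Laplace release calibrated to its $\ell_1$ sensitivity, so the protocol is private.

By Lemmas 1 and 2, the pilots are accurate except with probability $O(\exp(-c\ell^2))$. This means $\|\hat\mu-\mu_0\|_\infty\lesssim w^s$ in the regression branch, and $|\iota_l|\le1/\ell$ in the balancing branch. Condition on accurate pilots, which are independent of $\phi$.

In the regression branch, apply Lemma 3 with $m=0$ in (i) and $m=\hat\mu$ in (ii). In the balancing branch, apply it with the functions supplied by Lemma 4. For (ii), note that $\mathbb E[Y-\theta A\mid X]=\mu_0+O(t)$ on the window.

The last round adds variance $\lesssim_\ell t^2h^{2d}$, by (4). In both branches,
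$$\mathbb E|S_N-\theta S_D|\lesssim_\ell th^d,\qquad \Pr(S_D<h^d/128)\lesssim_\ell t .$$
Since $|\theta|\le1$,
$$\mathbb E|\hat\theta-\theta|\le128h^{-d}\,\mathbb E|S_N-\theta S_D|+2\Pr(S_D<h^d/128)\lesssim_\ell t.\qquad∎$$

**Proof of Theorem 2.** *Upper bounds.* Theorem 1 and the nesting of the classes bound $R_{n,\epsilon}$. The interval centered at $\hat\theta$, with radius ten times the risk bound, has 90% coverage by Markov's inequality.

If $f$ is known, divide every released record function by $f(X)$ and double the noise scales. All means become those of the uniform design, and Lemma 2 is unchanged. Tuning with $b=1$ then gives the exponent $\rho_{\rm known}$.

*Lower bounds for $s<s_0$.* Fix $K$ large. In the plain case, $\Gamma\le1$ and Lemma 8 give $\Gamma\|\hat\Lambda\|^2\to0$ in $\mathbb L_0$-probability. In the masked case, Lemmas 8 and 9 give
$$\Gamma\|\hat\Lambda\|^2\lesssim_\ell\eta I+tI^2$$
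with probability $1-o(1)$. By (5) and (6), this bound also tends to zero.

In both cases the affinity in Lemma 8 tends to one, so $d_{\rm TV}(\mathbb L_+,\mathbb L_-)\to0$. Apply Lemma 7 and sum over the finitely many switching steps. The Gaussian answers under the two priors are then $o(1)$ apart, uniformly over analysts.

Condition the priors on $L\le\ell$, and apply Lemmas 5 and 6. We obtain two priors on $\mathcal P(s,\gamma,b)$, with targets $\pm t/2$, whose transcript laws are within total variation $1/4$ for every protocol.

*Lower bounds for $s\ge s_0$.* Let $t=N^{-\gamma/(2\gamma+2d)}\ell^{-K}$ and $h=(\ell t)^{1/\gamma}$. Take $f=1$, $e=\mu_0=1/2$, and $\tau=\pm(t/2)\psi((x-x_0)/h)$. The divergence between the Gaussian answers is $\lesssim M\nu^2t^2h^{2d}=o(1)$ for large $K$. Lemma 5 gives the same conclusion as before.

*Decision criteria.* The sign of any estimator is wrong with probability at least $3/8$ under one of the priors. Hence $R_{n,\epsilon}\ge3t/16$.

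Under either prior, an honest interval contains both targets with probability at least $9/10+(9/10-1/4)-1=11/20$. Hence $H_{n,\epsilon}\ge11t/20$.

The plain and direct constructions have $f\equiv1$, so they also prove the known-design lower bounds. ∎

**Proof of Proposition 1.** For $b\le s\le s_0$, rearranging (1) gives
$$\rho_{\rm reg}\ge\frac1\kappa\iff\frac bs\ge\frac{d/2-sd/\gamma}{d+s},\qquad
\rho_{\rm bal}\ge\frac1\kappa\iff\frac bs\ge\frac{d-2s-2sd/\gamma}{d-2s}.$$
For $s<s_0$, both fractions are positive, the first is below $1/2$, and $\rho_{\rm known}=1/\kappa$. At $s=s_0$ the second fraction vanishes, so $\rho=1/\kappa=\gamma/(2\gamma+2d)$ for every $b$. By definition the same value of $\rho$ holds for $s>s_0$.

At $b=0$, we have $\rho_{\rm reg}\ge\rho_{\rm bal}$ exactly when $s(\kappa+1)\le d$. This is the condition $s\le d\gamma/(4\gamma+2d)$. ∎
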